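# Optimal Composition for Mechanisms that Share a Secret Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the privacy of running many differentially private mechanisms on the same secret random batches. Standard composition theorems lose the amplification in this setting. Past exact analyses needed either Gaussian noise with per-round sensitivities fixed in advance, or mechanisms whose view of an example is simply "in" or "out". We give the optimal composition theorem for this problem. It holds for arbitrary interactive mechanisms interleaved by an adaptive analyst, for any sampling scheme that treats examples independently, and for the add, remove and replace adjacencies.

The theorem has three consequences. Amplified training with correlated noise admits fully adaptive per-example privacy filters with no loss in the accounting. Under balls-in-bins batching, a binary tree of arbitrary private mechanisms has a guarantee independent of its depth, up to a sharp threshold. Finally, non-negative Gaussian matrix mechanisms are exactly the central limits of this kind of composition. Our two main tools are (i) a comonotone rearrangement of likelihood ratios, and (ii) a submartingale built from the guarantee that each mechanism has left to spend.

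## 1 Introduction

Most privacy analyses combine *composition*, which bounds the privacy of a system from that of its parts, with *amplification*, which exploits the secrecy of a random sample. The two work well together when every part draws a fresh sample. They conflict when one secret affects several parts, because early outputs leak the secret on which later outputs rely.

This happens when batches are reused across epochs, and when overlapping statistics are computed on a stream. It also happens with correlated noise (DP-FTRL), which releases the rows of $\mathbf{x}+\mathbf{C}^{-1}\mathbf{z}$, or equivalently of $\mathbf{C}\mathbf{x}+\mathbf{z}$. There, one participation affects a whole column's worth of rounds.

Choquette-Choo et al. [1] identified composition as the obstacle to amplifying correlated noise. They avoided it by writing down one dominating pair for the entire run and evaluating it by Monte Carlo sampling. Their pair requires Gaussian noise and a sensitivity fixed in advance for each round and each bin. This leaves open whether there is a lossless way to compose mechanisms that share a secret.

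> *We determine the exact worst-case privacy of any collection of interactive mechanisms that share a secret, given the guarantee of each mechanism for each value of the secret.*

Suppose an example draws its secret $s$ from a distribution $\pi$. Describe the guarantee of mechanism $k$ under secret $s$ by the quantile function $\ell_{k,s}$ of its worst-case likelihood ratio. Then the worst-case likelihood ratio of the whole system is

$$L_\pi(U)=\sum_s\pi_s\prod_{k=1}^K\ell_{k,s}(U_k),\qquad U\sim\mathrm{Uniform}(0,1)^K. \tag{1}$$

Each mechanism gets one uniform variable, and all values of the secret share it.

### 1.1 Our Contributions

**Optimal composition:** Theorem 3.1 shows that (1) dominates every adaptive interleaving of the mechanisms, and that it is attained. It also gives the optimal bound for the replace adjacency. Hence Monte Carlo accounting extends to systems that mix correlated noise with non-Gaussian noise, private selection or sparse vector, all on the same batches.

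**Lossless filters for correlated noise:** Clipping an example's gradient in every epoch can be replaced by one budget on its total squared norm. The example spends this budget adaptively, over any number of epochs, and pays only for gradients that are actually computed. We give tight dominating pairs for this algorithm (Corollaries 4.2 and 4.3). We also obtain a tight pair for a family of matrices with negative entries (Corollary 4.4).

**Trees without dependence on depth:** Tree-based algorithms normally divide their budget among the levels. Under balls-in-bins batching, a depth-independent guarantee holds for all node mechanisms if and only if the KL divergence of the node guarantee is below $\log 2$ (Theorem 5.1). For small node losses, the whole tree costs about as much as two nodes (Theorem 5.2).

**A central limit theorem:** When every mechanism leaks little, (1) converges to a Gaussian mixture with non-negative means, the form studied in [1] (Theorem 6.1).

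### 1.2 Background and Prior Work

**Amplification for correlated noise:** Conditional composition [2] handles a shared secret by bounding its posterior with high probability, which introduces slack. The closest exact result is Lemma 4.5 of [2], on which [1] relies. It is the case of our theorem in which each mechanism gives one Gaussian answer. Later work gave new accountants [3] and new sampling schemes [4] for the resulting Gaussian mixtures.

**Other exact analyses:** Chua et al. [5] introduced balls-in-bins batching independently of [1], for uncorrelated noise. Feldman and Shenfeld [6] analyze random allocation of arbitrary mechanisms, where in each step an example is either present or absent. Schuchardt et al. [7] give mechanism-specific bounds for a subsampled step under group adjacency.

**Privacy filters:** Fully adaptive composition is free for Rényi DP [8] and Gaussian DP [9, 10]. It is not free for general exact privacy curves [11]. The per-example filter of [8] charges each example in every step, and was applied there to full-batch training. Our filter is consistent with the impossibility result of [11] because it reuses the sample.

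**Techniques:** That comonotone variables have the most dispersed sum is classical [12], and Lemma 3.2 is a two-sided form of this fact. Tracking the residual guarantee of an interactive mechanism follows [13, 14, 11]. Theorem 5.1 applies the Kahane–Peyrière theorem on random cascades [15]. Theorem 6.1 is an analogue of the central limit theorem of [16].

### 1.3 Comparison to Concurrent Composition

When $\pi$ is a point mass, Theorem 3.1 is the concurrent composition theorem of Vadhan and Zhang [13] and Lyu [14]. Their proofs simulate each interactive mechanism from a single sample of a dominating pair. That argument also handles a shared secret if each mechanism has only two behaviours, "in" and "out".

It cannot handle the general case. If two secrets have the same guarantee, the extremal mechanism behaves identically on them, while the real mechanism may tell them apart. No simulator then works for all secrets at once. Our proof does not use one.

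### 1.4 Future Directions

Appendix A of [1] asks whether a repeated gradient is the worst case whenever $\mathbf{C}^\top\mathbf{C}\ge0$ entrywise. We prove this only for the matrices of Corollary 4.4. Our applications assume that examples are sampled independently, so they do not cover shuffling. Evaluating (1) directly takes time linear in the number of secrets, which is small for balls-in-bins and exponential for Poisson sampling. We have not evaluated our filters empirically.

## 2 Loss Curves and Interactive Mechanisms

For $\alpha\ge0$, the hockey-stick divergence is

$$H_\alpha(P,Q)=\int(P-\alpha Q)_+=1-\int\min\{P,\alpha Q\}.$$

A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ on all adjacent inputs. One pair *dominates* another if its $H_\alpha$ is at least as large for every $\alpha\ge0$. Swapping both pairs preserves domination, since $H_\alpha(Q,P)=1-\alpha+\alpha H_{1/\alpha}(P,Q)$.

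Let $L$ be the density, with respect to $Q$, of the absolutely continuous part of $P$. Then $H_\alpha(P,Q)=1-\mathbb E_Q\min\{L,\alpha\}$. For non-negative random variables we therefore write

$$X\succeq Y\quad\text{if}\quad\mathbb E\min\{X,\alpha\}\ge\mathbb E\min\{Y,\alpha\}\ \text{ for all }\alpha\ge0.$$

This says that $X$ is at least as private as $Y$. Throughout, $U$ is uniform and independent of everything else.

**Definition 2.1.** A **loss curve** is a non-decreasing function $\ell:(0,1)\to[0,\infty)$ with $\int_0^1\ell\le1$.

The loss curve of a pair $(P,Q)$ is the quantile function of $L$ under $Q$. The standard guarantees have the following curves.

- For $f$-DP [16], $\ell(u)=-f'(1-u)$.
- For $\mu$-Gaussian DP, the curve is $\gamma_\mu(u)=\exp(\mu\Phi^{-1}(u)-\mu^2/2)$, where $\Phi$ is the normal CDF.
- For $\varepsilon$-DP, the curve equals $e^{-\varepsilon}$ up to $u=e^\varepsilon/(1+e^\varepsilon)$, and $e^\varepsilon$ afterwards.

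Curves with integral below one cover $(\varepsilon,\delta)$-DP.

**The model:** Fix a finite set $\mathcal S$ of *states*, including a state $0$ meaning that the example is absent. An interactive mechanism is given by kernels $\kappa_s(dy\mid h,q)$. These specify the law of its answer in state $s$, given the query $q$ and its own history $h$ of queries and answers. This description allows private memory, such as the noisy threshold of sparse vector.

An *analyst* interacts with mechanisms $\mathcal M_1,\dots,\mathcal M_K$ for $n$ rounds. In each round it chooses a mechanism and a query as a function of the whole transcript. The mechanisms use independent coins, but they are all in the same state. We write $T_s$ for the law of the transcript in state $s$, and $T_\pi=\sum_s\pi_sT_s$. By conditioning on its coins, we may take the analyst to be deterministic. None of our bounds depends on $n$.

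Message spaces are standard Borel and kernels are Borel. We allow universally measurable analysts. This changes nothing, since each agrees almost surely with a Borel analyst.

**Definition 2.2.** A mechanism **has guarantees** $(\ell_s)_{s\in\mathcal S}$, with $\ell_0\equiv1$, if for every $s$ and every analyst interacting with it alone,

$$H_\alpha(T_s,T_0)\le1-\mathbb E\min\{\ell_s(U),\alpha\}\quad\text{for all }\alpha\ge0.$$

This is an ordinary, unamplified privacy guarantee for each fixed $s$.

**From sampling to states:** Suppose examples draw their participation patterns independently. Condition on the patterns of all examples common to two adjacent datasets. By joint convexity of $H_\alpha$, it suffices to prove a bound for each such conditioning. For add/remove adjacency, we then compare $T_\pi$ with $T_0$, where $\pi$ is the law of the differing example's pattern. For replace adjacency, a non-zero state is a pair (example, pattern), and we compare two mixtures $T_\pi$ and $T_{\pi'}$.

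In **balls-in-bins batching** [1, 5], each example picks one of $b$ bins uniformly at random. Training cycles through the same bins in every epoch.

## 3 Composition with a Shared Secret

### 3.1 The optimal bound

**Theorem 3.1.** *Suppose $\mathcal M_k$ has guarantees $(\ell_{k,s})_s$ for each $k$, and define $L_\pi$ by (1). For every analyst, all distributions $\pi,\pi'$ on $\mathcal S$, and all $\alpha\ge0$,*

$$H_\alpha(T_\pi,T_{\pi'})\le1-\mathbb E\min\{L_\pi(U),\ \alpha L_{\pi'}(\mathbf 1-U)\}. \tag{2}$$

*In particular,*

$$H_\alpha(T_\pi,T_0)\le1-\mathbb E\min\{L_\pi(U),\alpha\},\qquad H_\alpha(T_0,T_\pi)\le\mathbb E\,(1-\alpha L_\pi(U))_+.$$

*If the supports of $\pi$ and $\pi'$ share no state other than $0$, then there are non-interactive mechanisms with these guarantees for which (2) is an equality for every $\alpha$.*

The proof uses two lemmas. The first makes no assumption on how the random variables depend on one another.

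**Lemma 3.2 (Rearrangement).** *Let $\ell_s$ be loss curves and let $a_s,b_s\ge0$. Let $X_s,X'_s$ be non-negative random variables on a common space, with $X_s\succeq\ell_s(U)$ and $X'_s\succeq\ell_s(U)$. Then*

$$\mathbb E\min\Big\{\sum_sa_sX_s,\sum_sb_sX'_s\Big\}\ge\mathbb E\min\Big\{\sum_sa_s\ell_s(U),\sum_sb_s\ell_s(1-U)\Big\}.$$

*Proof.* We first show that if $X\succeq\ell(U)$ and $A$ is an event of probability $t$, then

$$\mathbb E[X\mathbf 1_A]\ge\int_0^t\ell. \tag{3}$$

For $0<t<1$, put $\alpha=\ell(t)$. Since $\ell$ is non-decreasing,

$$\mathbb E[X\mathbf 1_A]\ge\mathbb E\min\{X,\alpha\}-\alpha(1-t)\ge\int_0^1\min\{\ell,\alpha\}-\alpha(1-t)=\int_0^t\ell.$$

The case $t=0$ is trivial, and $t=1$ follows by letting $\alpha\to\infty$ in the definition of $\succeq$.

Now let $A$ be the event $\sum_sa_sX_s\le\sum_sb_sX'_s$, and let $t$ be its probability. By (3), the left side of the lemma is

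$$\sum_sa_s\mathbb E[X_s\mathbf 1_A]+\sum_sb_s\mathbb E[X'_s\mathbf 1_{A^c}]\ge\int_0^t\sum_sa_s\ell_s(u)\,du+\int_t^1\sum_sb_s\ell_s(1-u)\,du.$$

Each integrand is at least the minimum of the two, which gives the claim. ∎

Let $\lambda_s(y\mid h,q)$ be a jointly Borel density of the absolutely continuous part of $\kappa_s(\cdot\mid h,q)$ with respect to $\kappa_0(\cdot\mid h,q)$. The product $\Lambda_s$ of these factors along a transcript is the density of the absolutely continuous part of $T_s$ with respect to $T_0$. We write $hqy$ for the history $h$ extended by $q$ and $y$.

**Lemma 3.3 (Residual guarantees).** *Suppose a mechanism has guarantees $(\ell_s)_s$. Then there are loss curves $\ell_s^h$, measurable in $(h,u)$, with $\ell_s^\emptyset=\ell_s$ and the following property. For every history $h$ of length less than $n$ and every query $q$,*

$$\lambda_s(y\mid h,q)\,\ell_s^{hqy}(U)\succeq\ell_s^h(U),\qquad y\sim\kappa_0(\cdot\mid h,q). \tag{4}$$

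*Proof.* Fix $s$. For histories of length $n$, set $v_h(a,\alpha)=\min\{a,\alpha\}$. For shorter histories, set

$$v_h(a,\alpha)=\inf_q\int v_{hqy}\big(a\lambda_s(y\mid h,q),\alpha\big)\,\kappa_0(dy\mid h,q). \tag{5}$$

For countable message spaces there is no measurability issue. In general, partial infima and integrals against Borel kernels preserve lower semianalyticity, and such infima have $\eta$-optimal universally measurable selectors for every $\eta>0$ [17, Propositions 7.47, 7.48 and 7.50].

By backward induction, $v_h$ is positively homogeneous in $(a,\alpha)$, and is concave and non-decreasing in $\alpha$. Because $\int\lambda_s\,d\kappa_0\le1$, it also satisfies $0\le v_h(a,\alpha)\le\min\{a,\alpha\}$.

Hence the right derivative of $v_h(1,\cdot)$ is non-increasing, takes values in $[0,1]$, and has integral at most one. It is therefore the survival function of a non-negative variable with mean at most one. Let $\ell_s^h$ be that variable's quantile function. It is jointly measurable, because it is obtained by countable operations from the values of $v_h(1,\cdot)$ at rationals. By homogeneity,

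$$v_h(a,\alpha)=\mathbb E\min\{a\ell_s^h(U),\alpha\}.$$

So (5) with $a=1$ gives (4).

It remains to treat the empty history. Choosing an $\eta$-optimal query in (5) at every step defines an analyst with $\mathbb E_{T_0}\min\{\Lambda_s,\alpha\}\le v_\emptyset(1,\alpha)+n\eta$. By Definition 2.2, the left side is at least $\mathbb E\min\{\ell_s(U),\alpha\}$. Letting $\eta\to0$ gives $\ell_s^\emptyset(U)\succeq\ell_s(U)$. We may therefore replace $\ell_s^\emptyset$ by $\ell_s$, and (4) still holds. ∎

*Proof of Theorem 3.1.* Run the interaction in state $0$. After $t$ rounds, let $\Lambda_s$ be the product of the likelihood ratios so far, and let $h_k$ be the history of $\mathcal M_k$. Define

$$\Psi_t=\mathbb E_U\min\Big\{\sum_s\pi_s\Lambda_s\prod_k\ell_{k,s}^{h_k}(U_k),\ \ \alpha\sum_s\pi'_s\Lambda_s\prod_k\ell_{k,s}^{h_k}(1-U_k)\Big\}.$$

Then $\Psi_0$ is the expectation in (2). We claim that $\Psi_t$ is a submartingale.

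Condition on the first $t$ rounds. This fixes the next mechanism $k$ and its query $q$. Also fix $U_j$ for all $j\ne k$, and put

$$a_s=\pi_s\Lambda_s\prod_{j\ne k}\ell_{j,s}^{h_j}(U_j),\qquad b_s=\alpha\pi'_s\Lambda_s\prod_{j\ne k}\ell_{j,s}^{h_j}(1-U_j).$$

The next answer $y$ does not change the histories of the other mechanisms. So the two sums in $\Psi_{t+1}$ are $\sum_sa_sX_s$ and $\sum_sb_sX'_s$, where

$$X_s=\lambda_{k,s}(y\mid h_k,q)\,\ell_{k,s}^{h_kqy}(U_k),\qquad X'_s=\lambda_{k,s}(y\mid h_k,q)\,\ell_{k,s}^{h_kqy}(1-U_k).$$

By (4), both variables are $\succeq\ell_{k,s}^{h_k}(U_k)$. Apply Lemma 3.2 on the space of $(y,U_k)$, and then average over the other $U_j$. This shows that the conditional expectation of $\Psi_{t+1}$ is at least $\Psi_t$.

Every loss curve has mean at most one, so Jensen's inequality gives

$$\Psi_n\le\min\Big\{\sum_s\pi_s\Lambda_s,\ \alpha\sum_s\pi'_s\Lambda_s\Big\}.$$

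Since $T_s\ge\Lambda_sT_0$ as measures,

$$\int\min\{T_\pi,\alpha T_{\pi'}\}\ge\mathbb E\Psi_n\ge\Psi_0.$$

This proves (2).

For tightness, let $\mathcal M_k$ output a point $u\in(0,1)$ with density $\ell_{k,s}(u)$ if $s$ is in the support of $\pi$, and with density $\ell_{k,s}(1-u)$ otherwise. With the remaining probability $1-\int\ell_{k,s}$, let it output the label $s$. These mechanisms have the required guarantees. No label can occur under both $\pi$ and $\pi'$, so $T_\pi$ and $T_{\pi'}$ overlap only on $(0,1)^K$. Their densities there are $L_\pi(u)$ and $L_{\pi'}(\mathbf 1-u)$, which gives equality. ∎

### 3.2 Monte Carlo accounting

Algorithm 1 gives an unbiased estimate of the bound on $H_\alpha(T_\pi,T_0)$. Indeed, its mean is $(1-\mathbb EL_\pi)+\mathbb E(L_\pi-\alpha)_+=1-\mathbb E\min\{L_\pi,\alpha\}$.

> **Algorithm 1: One sample of the accountant**
>
> 1. Draw $s\sim\pi$.
> 2. With probability $1-\prod_k\int\ell_{k,s}$, return $1$.
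> 3. Draw independent $u_k$ with densities proportional to $\ell_{k,s}$.
> 4. Return $(1-\alpha/L_\pi(u))_+$.

For the other direction, draw $u$ uniformly and return $(1-\alpha L_\pi(u))_+$. Both estimates lie in $[0,1]$, so the verification procedure in Section 2 of [1] applies to them. Under balls-in-bins batching, computing $L_\pi(u)$ takes $Kb$ curve evaluations.

## 4 Privacy Filters for Correlated Noise Mechanisms

### 4.1 Pooling sensitivity across rounds

Because Theorem 3.1 allows interleaving, we may treat any set of rounds as one mechanism. The rounds need not be consecutive.

**Theorem 4.1.** *Suppose round $t$ outputs $y_t=\mathbf u_{t,s}+N(0,I)$ in state $s$, where $\mathbf u_{t,s}$ is a function of earlier outputs and $\mathbf u_{t,0}=0$. Partition the rounds into classes $I_1,\dots,I_K$. Suppose that on every transcript,*

$$\sum_{t\in I_k}\|\mathbf u_{t,s}\|_2^2\le\mu_{k,s}^2\quad\text{for all }k,s,$$

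*where $\mu_{k,s}\ge0$. Let $\boldsymbol\mu_s=(\mu_{k,s})_k$. Then $(T_\pi,T_{\pi'})$ is dominated by*

$$\Big(\sum_s\pi_sN(\boldsymbol\mu_s,I_K),\ \sum_s\pi'_sN(-\boldsymbol\mu_s,I_K)\Big),$$

*where we take $\boldsymbol\mu_0=0$.*

*Proof.* Let $\mathcal M_k$ accept a list $(\mathbf u_s)_s$ as its query. It replaces by zero any vector that would take the total squared norm for its state above $\mu_{k,s}^2$. In state $s$, it then answers $\mathbf u_s+N(0,I)$. The process in the theorem is one analyst's interaction with these mechanisms.

We check that $\mathcal M_k$ has guarantees $\gamma_{\mu_{k,s}}$. This is the Gaussian filter of [9, 10], and we include the argument. Fix $s$ and an analyst, and write $\mu=\mu_{k,s}$. Append one query that uses up the remaining budget. In state $0$, for every real $\theta$,

$$\exp\Big(i\theta\sum_{j\le t}\langle\mathbf u_{j,s},y_j\rangle+\frac{\theta^2}2\sum_{j\le t}\|\mathbf u_{j,s}\|_2^2\Big)$$

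is a bounded martingale. Hence $X=\sum_j\langle\mathbf u_{j,s},y_j\rangle$ has law $N(0,\mu^2)$. The likelihood ratio $e^{X-\mu^2/2}$ thus has loss curve $\gamma_\mu$, and discarding the appended answer is post-processing.

Now apply Theorem 3.1 and substitute $Z_k=\Phi^{-1}(U_k)$. ∎

### 4.2 Training with per-example budgets

Let $\mathbf C$ be lower-triangular and invertible, and let $\mathbf z$ have i.i.d. $N(0,\sigma^2)$ entries. Algorithm 2 combines correlated noise with the norm budget of Feldman and Zrnic [8], charged only when an example participates.

> **Algorithm 2: DP-FTRL with per-example budgets**
>
> Give every example $d$ the budget $r_d=E$. In round $t$:
>
> 1. For each $d$ in the batch, compute a vector $g_d$ from $d$ and the earlier outputs.
> 2. Clip $g_d$ to norm $\sqrt{r_d}$, and subtract its new squared norm from $r_d$.
> 3. Release $\sum_dg_d+(\mathbf C^{-1}\mathbf z)[t,:]$.

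Step 1 may rescale the gradients. So the effective noise multiplier and the stopping time can also be chosen adaptively.

In the results below, each example's contributions depend only on that example, its pattern and the transcript. Once we condition on the other patterns, the other examples' contributions are known and can be subtracted. Multiplying by $\mathbf C/\sigma$ then puts us in the setting of Theorem 4.1.

We state the pairs for add/remove adjacency. For replace adjacency, the second distribution becomes the same mixture with its means negated.

Our first corollary says that any non-negative amplified matrix mechanism can be replayed on its batches, with no change to its accounting.

**Corollary 4.2 (Replay).** *Let $\mathbf C\in\mathbb R^{m\times m}$ be non-negative, and let each example draw a pattern $s\in\{0,1\}^m$ from any distribution $\pi$. Run the mechanism for any number of passes, with the same patterns and fresh noise. Let $x_{e,j}$ be an example's contribution in round $j$ of pass $e$, and enforce $\sum_e\|x_{e,j}\|_2^2\le1$ for each $j$. Then*

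$$P=\sum_s\pi_sN(\mathbf Cs,\sigma^2I),\qquad Q=N(0,\sigma^2I)$$

*is a dominating pair for all passes together. It is attained by a single pass.*

*Proof.* Let class $k$ contain round $k$ of every pass. By Minkowski's inequality,

$$\Big(\sum_e\Big\|\sum_j\mathbf C_{kj}s_jx_{e,j}\Big\|_2^2\Big)^{1/2}\le\sum_j\mathbf C_{kj}s_j=(\mathbf Cs)_k.$$

Apply Theorem 4.1. Equality holds for one pass in which the differing example repeats a unit vector and all others contribute zero. ∎

For $\mathbf C=\mathbf I$, this also follows by combining [9, 10] with [13]. With correlated noise one round depends on several bins, so that simulation argument does not apply.

The next corollary does not restart the noise.

**Corollary 4.3 (Toeplitz matrices).** *Let $\mathbf C_{tj}=c_{t-j}$, where $c$ is non-negative, summable, and zero at negative indices. Put $\bar c_r=\sum_{j\in\mathbb Z}c_{r+jb}$. For any number of epochs, Algorithm 2 with balls-in-bins batching is dominated by*

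$$P=\frac1b\sum_{i=0}^{b-1}N\big(\sqrt E\,(\bar c_{k-i})_{k=0}^{b-1},\ \sigma^2I_b\big),\qquad Q=N(0,\sigma^2I_b).$$

*This pair is attained in the limit of many epochs. If $\mathbf C$ is $b$-banded and $E$ is an integer, it is dominated by the pair of [1] for $E+1$ epochs with unit clipping.*

*Proof.* Number the rounds from zero, and let class $k$ contain the rounds congruent to $k$ modulo $b$. Suppose an example in bin $i$ contributes $x_e$ in epoch $e$. Its shift in round $k+fb$ is $\sum_ec_{k-i+(f-e)b}\,x_e$. As a sequence in $f$, this is a convolution. By Young's inequality its $\ell_2$ norm is at most $\bar c_{k-i}\sqrt E$. Apply Theorem 4.1.

For tightness, run $N$ epochs with scalar contributions $x_e=\sqrt{E/N}$, and let all other examples contribute zero. Sum the rows of $\mathbf C\mathbf x+\mathbf z$ in each class and divide by $\sqrt N$. The noise is $N(0,\sigma^2I_b)$, and the mean in class $k$ is

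$$\frac{\sqrt E}{N}\sum_{0\le e,f<N}c_{k-i+(f-e)b}\ \longrightarrow\ \sqrt E\,\bar c_{k-i}.$$

Finally, the pair of [1] for $E+1$ epochs has means $\mathbf m_i(t)=\sum_{e=0}^Ec_{t-i-eb}$. If $c_r=0$ for $r\ge b$, this equals $\bar c_{t-i}$ for $b\le t<(E+1)b$. Summing these $E$ coordinates in each class and dividing by $\sqrt E$ produces $(P,Q)$. ∎

So for banded Toeplitz matrices, a guarantee computed as in [1] for $E+1$ epochs also covers unlimited adaptive training with budget $E$.

### 4.3 Negative entries

The pair in [1] replaces $\mathbf C$ by its entrywise absolute value. Pooling lets us keep the cancellations between epochs.

**Corollary 4.4.** *Let $\mathbf C=\mathbf D\otimes\mathbf C_0$, where $\mathbf C_0\in\mathbb R^{b\times b}$ is non-negative and $\mathbf D$ has arbitrary signs. Both are lower-triangular and invertible. Let $\Delta$ be the maximum of $\|\mathbf D\mathbf x\|_F$ over gradient matrices $\mathbf x$ whose rows have norm at most one. Under balls-in-bins batching with unit clipping, a tight dominating pair is*

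$$P=\frac1b\sum_iN(\Delta\,\mathbf C_0[:,i],\sigma^2I_b),\qquad Q=N(0,\sigma^2I_b).$$

*If $\mathbf C^\top\mathbf C\ge0$ entrywise, it is attained by a repeated gradient.*

*Proof.* Use the classes of Corollary 4.3. For bin $i$, the shifts in class $k$ are the rows of $\mathbf C_0[k,i]\,\mathbf D\mathbf x$. Their total norm is at most $\Delta\,\mathbf C_0[k,i]$, so Theorem 4.1 applies.

Using the same maximizer $\mathbf x$ in every bin gives means with Gram matrix $\Delta^2\mathbf C_0^\top\mathbf C_0$. This attains the pair, by rotation invariance.

If $\mathbf C^\top\mathbf C\ge0$, then $\mathbf D^\top\mathbf D\ge0$. In that case $\|\mathbf D\mathbf x\|_F^2=\sum_{e,f}(\mathbf D^\top\mathbf D)_{ef}\langle x_e,x_f\rangle$ is maximized by equal unit rows. ∎

## 5 Trees of Arbitrary Mechanisms

Place $b=2^h$ bins at the leaves of a binary tree, and assign examples by balls-in-bins batching. Each node runs its own interactive mechanism on the bins below it. Suppose each node has guarantee $\ell$ for an example in any of those bins.

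We assume that $W=\ell(U)$ is positive with mean one, as it is for pure DP and Gaussian DP. Ordinary composition charges an example for all $h+1$ nodes above it. By Theorem 3.1, the exact worst-case likelihood ratio is instead

$$L_h=2^{-h}\sum_{\text{leaves }i}\ \prod_{v\text{ above or at }i}W_v,$$

where the $W_v$ are independent copies of $W$. Let $(P_h,Q_h)$ be the corresponding pair. Setting $L_{-1}=1$, we have

$$L_h\overset d=W\cdot\frac{L'_{h-1}+L''_{h-1}}2, \tag{6}$$

where the three variables on the right are independent.

### 5.1 The sharp threshold

**Theorem 5.1.** *If $\mathbb E[W\log W]<\log2$, then for every $\delta>0$ there is an $\varepsilon$ such that every such tree, of every depth, is $(\varepsilon,\delta)$-DP under add/remove adjacency. Otherwise, $H_\alpha(P_h,Q_h)\to1$ as $h\to\infty$, for every $\alpha$.*

*Proof.* On the infinite tree, $L_h$ is a non-negative martingale with an almost sure limit $L_\infty$. We use the theorem of Kahane and Peyrière [15]: $\mathbb EL_\infty=1$ if $\mathbb E[W\log W]<\log2$, and $L_\infty=0$ almost surely otherwise.

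In the first case, $L_h$ is a conditional expectation of $L_\infty$. By Jensen's inequality,

$$H_\alpha(P_h,Q_h)\le\mathbb E(L_\infty-\alpha)_+,\qquad H_\alpha(Q_h,P_h)\le\mathbb E(1-\alpha L_\infty)_+.$$

As $\alpha\to\infty$, the first bound tends to $0$ and the second tends to $p=\Pr[L_\infty=0]$. The limit of (6) gives $p=p^2$. Since $p<1$, we have $p=0$.

In the second case, $1-\mathbb E\min\{L_h,\alpha\}\to1$ by bounded convergence. ∎

For $\varepsilon_0$-DP nodes, the condition is $\varepsilon_0\tanh(\varepsilon_0/2)<\log2$, so the threshold is $\varepsilon_0\approx1.25$. The extremal node is randomized response on whether the example lies below it.

### 5.2 The cost of two nodes

We write $D_r$ for the Rényi divergence of order $r$.

**Theorem 5.2.** *Let $0<\rho\le1/200$, and suppose $\mathbb EW^j\le e^{\rho j(j-1)}$ for all real $j\notin(0,1)$. For every depth $h$ and every integer $2\le r\le1/(5\rho)$,*

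$$\max\{D_r(P_h\|Q_h),\,D_r(Q_h\|P_h)\}\le\rho\,(2r+\log_2r+31).$$

*Hence, if $0<\log(1/\delta)\le1/(20\rho)$, the tree is $(\varepsilon,\delta)$-DP with*

$$\varepsilon=2\sqrt{2\rho\log(1/\delta)}+\rho\,(\log_2(1/\rho)+33).$$

The hypothesis holds with $\rho=\mu^2/2$ for $\mu$-Gaussian DP, and with $\rho=\varepsilon_0^2/2$ for $\varepsilon_0$-DP [18]. Ordinary composition has $(h+1)\rho$ in place of $2\rho$ under the square root. A depth-independent bound with an extra $\log\log(1/\delta)$ factor under the root was proved in [2], for the non-adaptive Gaussian tree under shuffling.

*Proof.* **Positive moments.** Put $t=2\rho(1+5\rho)$. Then $\rho+t/2+t^2\le t$ and $tr\le1/2$. We show by induction on $h$ that

$$\mathbb EL_h^j\le e^{tj(j-1)}\quad\text{for all integers }0\le j\le r.$$

This is clear for $h=-1$ and for $j\le1$. For $j\ge2$, let $N\sim\mathrm{Bin}(j,1/2)$ and $S=2N-j$. Expanding (6) and using the induction hypothesis,

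$$\mathbb EL_h^j\le e^{\rho j(j-1)}\,\mathbb Ee^{t[N(N-1)+(j-N)(j-N-1)]}=e^{(\rho+t/2)j(j-1)}\,\mathbb Ee^{t(S^2-j)/2}.$$

For an independent standard normal $Z$,

$$\mathbb Ee^{tS^2/2}=\mathbb Ee^{\sqrt tZS}\le\mathbb Ee^{tjZ^2/2}=(1-tj)^{-1/2}.$$

Also $-x-\log(1-x)\le x^2$ for $0\le x\le1/2$. Therefore

$$\mathbb Ee^{t(S^2-j)/2}\le e^{t^2j^2/2}\le e^{t^2j(j-1)},$$

which completes the induction. It follows that $D_r(P_h\|Q_h)\le tr\le\rho(2r+2)$, and that $\mathrm{Var}(L_h)\le e^{2t}-1\le4.2\rho$.

**The first negative moment.** For $x>0$,

$$x^{-1/2}-1+\frac{x-1}2\le\frac38\Big(\frac{(x-1)^2}x+(x-1)^2\Big). \tag{7}$$

To see this, write $x=w^2$, so that the left side is $(w-1)^2(w+2)/(2w)$. For $w<1$, its ratio to $(x-1)^2/x$ is $w(w+2)/(2(w+1)^2)\le3/8$. For $w>1$, its ratio to $(x-1)^2$ is $(w+2)/(2w(w+1)^2)\le3/8$.

Let $a_h=\mathbb EL_h^{-1}-1=\mathbb E[(L_h-1)^2/L_h]$. We show by induction that $a_h\le32\rho$, starting from $a_{-1}=0$. By (6), the AM–GM inequality and (7),

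$$1+a_h\le e^{2\rho}\big(\mathbb EL_{h-1}^{-1/2}\big)^2\le\exp\Big(2\rho+\tfrac34(32+4.2)\rho\Big)=e^{29.15\rho}\le1+32\rho.$$

The last step uses $e^x\le1+1.08x$ on $[0,0.15]$.

**Higher negative moments.** Let $\psi_h(\lambda)=\log\mathbb EL_h^{-\lambda}$ for $\lambda>0$. By (6) and AM–GM,

$$\psi_h(\lambda)\le\rho\lambda(\lambda+1)+2\psi_{h-1}(\lambda/2).$$

By Jensen's inequality, $\psi_h(\lambda)\le\lambda\psi_h(1)\le32\rho\lambda$ for $\lambda\le1$.

Take $\lambda=r-1$. Apply the recursion $d=\lceil\log_2\lambda\rceil$ times, stopping early if we reach $\psi_{-1}=0$. This gives $\psi_h(\lambda)\le\rho\lambda(2\lambda+d+32)$. Since $D_r(Q_h\|P_h)=\psi_h(\lambda)/\lambda$, the Rényi bound follows.

**Conversion.** A bound $D_r\le R$ in both directions implies $(R+\log(1/\delta)/(r-1),\delta)$-DP [19]. Take $r=1+\lceil\sqrt{\log(1/\delta)/(2\rho)}\rceil$. The assumption on $\delta$ gives $2\le r\le1/(5\rho)$, and substitution gives the stated $\varepsilon$. ∎

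## 6 Matrix Mechanisms as the Central Limit

Without a shared secret, many small privacy losses compose to a Gaussian mechanism [16]. With one, they compose to an amplified non-negative matrix mechanism.

**Theorem 6.1.** *Fix $\mathcal S$ and $\pi$. Consider a sequence of tables $(\ell_{k,s})$ of loss curves with mean one, such that*

$$\eta:=\max_{k,s}\|\ell_{k,s}-1\|_\infty\to0,\qquad\sum_k\mathrm{Cov}\big(\ell_{k,s}(U_k),\ell_{k,s'}(U_k)\big)\to\mathbf G_{ss'}.$$

*Then $\mathbf G=\mathbf M^\top\mathbf M$ for a non-negative matrix $\mathbf M$. For every $\alpha$, the add/remove bounds of Theorem 3.1 converge to the corresponding divergences of*

$$P=\sum_s\pi_sN(\mathbf M[:,s],I),\qquad Q=N(0,I).$$

*Every non-negative $\mathbf M$ with $\mathbf M[:,0]=0$ arises in this way.*

*Proof.* Put $\xi_{k,s}=\ell_{k,s}(U_k)-1$. By the Lindeberg theorem, $(\sum_k\xi_{k,s})_s$ converges in law to $X\sim N(0,\mathbf G)$. The sum $\sum_k\xi_{k,s}^2$ has mean tending to $\mathbf G_{ss}$ and variance $O(\eta^2)$. Also $\sum_k|\xi_{k,s}|^3\le\eta\sum_k\xi_{k,s}^2$. Expanding $\log(1+\xi)$ therefore gives

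$$L_\pi(U)\ \Rightarrow\ \sum_s\pi_se^{X_s-\mathbf G_{ss}/2}.$$

Both bounds are expectations of bounded continuous functions of $L_\pi(U)$, so they converge. If $\mathbf G=\mathbf M^\top\mathbf M$, the limit is the likelihood ratio of $(P,Q)$.

To find $\mathbf M$, define for each bounded loss curve

$$\phi_\ell(u)=\frac1{1-u}\int_u^1\ell(v)\,dv-\ell(u)\ \ge0.$$

We claim that $\mathrm{Cov}(\ell(U),\tilde\ell(U))=\int_0^1\phi_\ell\,\phi_{\tilde\ell}$. For the indicators of $\{u>a\}$ and $\{u>a'\}$ with $a\le a'$, both sides equal $a(1-a')$. The general case follows by bilinearity, since a bounded loss curve is almost everywhere a constant plus a non-negative mixture of such indicators.

So $\mathbf G$ lies in the closed convex cone generated by the matrices $ww^\top$ with $w\ge0$. The generators of trace one form a compact set, so their convex hull is compact. Hence $\mathbf G$ is a finite sum of generators, which gives $\mathbf M$.

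Conversely, replace row $k$ of $\mathbf M$ by $N$ mechanisms that are $(\mathbf M_{ks}/\sqrt N)$-DP in state $s$. The $\varepsilon$-DP curve equals $1+\varepsilon\,\mathrm{sign}(u-1/2)+o(\varepsilon)$ in $L^2$. So the covariances sum to $\mathbf M^\top\mathbf M$ as $N\to\infty$. ∎
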